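# Inertial Proximal Neurodynamics for Sparse Recovery on Unbalanced Directed Networks: Exponential Rates Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article shows that the speed of distributed sparse recovery need not depend on how well the network mixes. We propose an inertial proximal neurodynamic approach in which each agent starts from zero and broadcasts one linear equation. It needs no link weights, balance condition, or global parameter, and it tolerates constant delays. Suppose that the measurements are exact and that those within $r$ hops upstream of each agent satisfy a restricted eigenvalue condition. Then every agent recovers an $S$-sparse signal in $\mathbb R^n$ exponentially fast, with a time constant of $O(r^2\kappa\log^2 n)$ hop times. Here $\kappa$ is the ratio of the signal's $L_1$-norm to its smallest nonzero magnitude. With one random sign measurement per agent, $r=O(S\log n+\log p)$ holds with high probability on any strongly connected digraph whose number $p$ of agents is at least of that order. In the same setting, projected consensus can need exponentially many rounds in $S$. For weight-balanced graphs, random sign measurements, and a known sparsity bound, a second approach removes the dependence on $\kappa$, admits any initial state, and is stable under noise.**

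***Index Terms*—Convergence rate, distributed neurodynamic approach, proximal operator, sparse recovery, unbalanced directed graph.**

## I. Introduction

Sparse recovery asks for a vector $x^*\in\mathbb R^n$ with at most $S$ nonzero entries, given $m\ll n$ measurements $b=Ax^*$. Under the restricted isometry property (RIP), $x^*$ solves [1]

$$\min_{x\in\mathbb R^n}\|x\|_1,\quad\text{s.t. } Ax=b. \tag{1}$$

Among centralized methods, linearized Bregman iteration [2] and the sparse Kaczmarz method [3] converge linearly, at rates involving the smallest nonzero entry of $x^*$. Agarwal et al. [4] obtained logarithmic dependence on $n$ by repeatedly recentering a non-Euclidean proximal term.

In the distributed problem, the rows of $(A,b)$ are divided among $p$ agents, none of which may be able to recover $x^*$ alone. Mota et al. [5] and Zhao et al. [6] treated undirected networks. Zhao et al. [7] then proposed an inertial proximal neurodynamic approach for weight-balanced digraphs, with the aim of avoiding global parameters. Their dynamics also use the transposed Laplacian, and their parameter conditions involve extrema over all agents. They left unbalanced graphs and convergence rates for future work. We start from these questions but use no result of [7].

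General methods for unbalanced digraphs include subgradient-push [8], whose worst-case constants are exponential in $p$, and methods with inner consensus loops [9], [10]. For general nonsmooth problems, dependence on a global condition number of the network is unavoidable [11]. For sparse regression, Sun et al. [12] and Maros and Scutari [13] proved linear rates that scale well with $n$, but their communication bounds grow as the spectral gap closes. The bound for plain penalized consensus also grows with $n$ [14]. Vogels et al. [15] replaced the spectral gap by an effective number of neighbors, for stochastic gradient methods that draw fresh samples.

Yet $O(S\log n)$ random measurements determine $x^*$, and every agent of a large, strongly connected network has that many within $O(S\log n)$ hops. It could collect and store those rows. The question is whether a dynamics that holds only $O(1)$ vectors per agent and link can also profit from this locality. We show that it can. The contributions are as follows.

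1) We give an inertial proximal neurodynamic approach for arbitrary digraphs. With exact measurements, zero initial state, and a local restricted eigenvalue condition, its exponential rate contains no global network quantity and only logarithms of $n$ (Theorem 2). A discrete-time version covers time-varying graphs (Theorem 3).
2) We construct a single potential that is strongly convex in the $L_1$-norm and has a quadratic error bound at every sparse vector (Lemmas 4 and 5). It needs neither the sparsity level nor a center on which the agents must agree.
3) For weight-balanced graphs and random sign measurements, we show that ordinary averaging also gives a rate free of the spectral gap, uniformly over sparse signals and with noise (Theorem 4). This approach needs $S$ and one common gain.
4) We exhibit a digraph of in-degree two on which the first approach takes polynomially many rounds, while fixed-weight averaging with nonexpansive local steps takes exponentially many (Theorem 5).

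To our knowledge, these are the first rates for row-partitioned sparse recovery from fixed data, with $O(1)$ vectors per agent and link and as little as one measurement per agent, that depend only polylogarithmically on both $n$ and $p$.

Several ingredients are borrowed. Exchanging valid constraints is the idea of constraints consensus and cutting-plane consensus [16], [17], whose messages contain a whole basis of constraints. Compressing them to one is the aggregation step of bundle methods [18]. Our potential is built from variational norms of the kind studied in [19] and [20]. Mixing both before and after the gradient step, as in Section V, appears in [13].

Section II collects preliminaries, and Section III transforms the problem. Sections IV and V treat arbitrary and weight-balanced digraphs, respectively. Section VI gives the comparison example, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $h_T$ is the restriction of $h$ to an index set $T$. For a vector, $\|h\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in magnitude. For a matrix, $\|B\|_{(k)}$ is the maximum of $|c^TBc'|$ over $k$-sparse unit vectors $c,c'$. The conjugate of $g$ is $g^*$. Throughout, $n\ge3$.

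## II. Preliminaries

### A. Restricted Isometry Property

Let $\mathcal C_S=\{h:\|h\|_1\le3\sqrt S\|h\|\}$. Random signs are always independent and symmetric.

**Lemma 1:** There is an absolute constant $C_0$ such that the following holds. If $\Phi$ has $M\ge C_0(S\ln(en/S)+\ln(2/\delta))$ rows with random entries $\pm M^{-1/2}$, then, with probability at least $1-\delta$, $\|\Phi h\|^2\ge\|h\|^2/20$ for all $h\in\mathcal C_S$.

*Proof:* By [1, Theorem 9.2], with this probability $\frac12\|c\|^2\le\|\Phi c\|^2\le\frac32\|c\|^2$ for all $144S$-sparse $c$. Split $h\in\mathcal C_S$ into blocks $h^0,h^1,\dots$ of $144S$ entries in decreasing order of magnitude. Then $\sum_{l\ge1}\|h^l\|\le\|h\|_1/\sqrt{144S}\le\|h\|/4$. Hence $\|\Phi h\|\ge(\frac34\sqrt{1/2}-\frac14\sqrt{3/2})\|h\|\ge\|h\|/\sqrt{20}$. ■

**Lemma 2:** Let $a_1,\dots,a_p$ be random sign vectors, $\Xi_j=I-a_ja_j^T$, $3S\le n$, and $M\ge S\ln(en/S)$. For an absolute constant $C$ and every $q\in[0,\infty)^p$,

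$$\Big(\mathbb E\Big\|\sum_jq_j\Xi_j\Big\|_{(3S)}^M\Big)^{1/M}\le\frac{\|q\|_1}{200}+CM\|q\|_\infty .$$

*Proof:* For fixed unit vectors $c,c'$, the variables $c^T\Xi_jc'$ are independent, centered, and subexponential with norm $O(1)$. By Bernstein's inequality [21, Section 2.8], their weighted sum is $O(\sqrt u\|q\|+u\|q\|_\infty)$ except with probability $2e^{-u}$. Restricting $c,c'$ to $1/4$-nets of the coordinate spheres loses a factor of at most two and leaves $e^{O(M)}$ pairs. A union bound and integration give the moment bound $O(\sqrt M\|q\|+M\|q\|_\infty)$. Finally, use $\|q\|^2\le\|q\|_1\|q\|_\infty$ and Young's inequality. ■

### B. Convex Functions

We use Schwarz's criterion [22, Chapter I]: a continuous $F:\mathbb R\to\mathbb R$ is convex if, for every $t$,

$$\limsup_{s\to0}s^{-2}\big[F(t+s)+F(t-s)-2F(t)\big]\ge0.$$

**Lemma 3:** Let $g:\mathbb R^n\to\mathbb R$ be convex, and let $s\mapsto\frac\Lambda2s^2\|h\|_\infty^2-g(w+sh)$ be convex for all $w,h$. Then, for $w\in\partial g^*(x)$,

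$$g^*(y)\ge g^*(x)+w^T(y-x)+\frac1{2\Lambda}\|y-x\|_1^2 .$$

*Proof:* The two convexity conditions make $g$ differentiable along lines. Since $x\in\partial g(w)$, they give $g(w+h)\le g(w)+x^Th+\frac\Lambda2\|h\|_\infty^2$. Insert this into $g^*(y)=\sup_h\{(w+h)^Ty-g(w+h)\}$. ■

### C. Graph Theory

In a digraph on the agents $1,\dots,p$, let $\mathcal N_i$ consist of $i$ and the agents from which $i$ receives. The in-ball $\mathcal B_i$ of radius $r\ge1$ is the set of agents $j$ for which there is a sequence $i=i_0,i_1,\dots,i_r=j$ with $i_{l+1}\in\mathcal N_{i_l}$. In a strongly connected digraph, $|\mathcal B_i|\ge\min\{r+1,p\}$.

## III. Problem Transformation

Agent $i$ holds the row block $A_i\in\mathbb R^{m_i\times n}$ and the measurements $b_i$.

**Assumption 1:** $b_i=A_ix^*$, where $x^*\ne0$ is $S$-sparse. The columns of each $A_i$ have norm at most one, so $\|A_ih\|\le\|h\|_1$.

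Each agent can enforce this normalization by rescaling its own data.

**Assumption 2:** There are $r\ge1$ and $\sigma\in(0,1]$ such that, for every agent $i$,

$$\max_{j\in\mathcal B_i}\|A_jh\|^2\ge\sigma\|h\|^2\qquad\forall h\in\mathcal C_S. \tag{2}$$

The agents do not need to know $S$, $r$, or $\sigma$.

We replace the objective of (1) by one that depends only on $n$. Let $\ell=\ln n$, and let $\mathcal K=\{1,2,4,\dots\}\cap[1,4n)$. Define

$$\Omega_k=\Big\{t\in[0,1]^n:\sum_jt_j^{1+1/\ell}\le k\Big\},\qquad \Omega=\sum_{k\in\mathcal K}\frac1k\,\Omega_k,$$

where the sum is a Minkowski sum. With $0/0=0$ and $c/0=\infty$ for $c>0$, put

$$\psi(x)=\min_{\omega\in\Omega}\frac12\sum_j\frac{x_j^2}{\omega_j},\qquad \varphi(x)=\frac12\|x\|_1^2+\psi(x). \tag{3}$$

The function $\psi$ is convex, even, and homogeneous of degree two. The choice $\omega_j=|x_j|/\|x\|_1$, which lies in $\Omega_1\subset\Omega$, shows that $\sqrt{2\psi}$ is a norm bounded by $\|\cdot\|_1$. In particular, $0\le\varphi(x)\le\|x\|_1^2$. The transformed problem is

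$$\min_{x\in\mathbb R^n}\varphi(x),\quad\text{s.t. } A_ix=b_i,\ i=1,\dots,p. \tag{4}$$

**Lemma 4:** Let $\Lambda=3(2\ell+1)|\mathcal K|=O(\log^2n)$. For all $x,y$ and $v\in\partial\varphi(x)$,

$$\varphi(y)\ge\varphi(x)+v^T(y-x)+\frac1{2\Lambda}\|y-x\|_1^2 .$$

*Proof:* It suffices to treat $\psi$. Its conjugate is $\sum_{k\in\mathcal K}g_k$, where $2kg_k(w)=\max_{t\in\Omega_k}\sum_jt_jw_j^2$. By Lagrange duality,

$$2kg_k(w)=\min_{\nu\ge0}\Big\{\nu k+\sum_j\chi_\nu(w_j)\Big\},\qquad \chi_\nu(u)=\max_{0\le t\le1}\{tu^2-\nu t^{1+1/\ell}\}.$$

Consider a line with direction $h$ on which no two coordinates vanish simultaneously. Let $w$ be a point on it, with optimal $t$ and $\nu$. Using the same $\nu$ at $w\pm sh$ gives

$$g_k(w+sh)+g_k(w-sh)-2g_k(w)\le\frac1{2k}\sum_j\big[\chi_\nu(w_j+sh_j)+\chi_\nu(w_j-sh_j)-2\chi_\nu(w_j)\big]. \tag{5}$$

Suppose $\nu>0$. The maximizer in $\chi_\nu(u)$ is $t(u)=\min\{1,c|u|^{2\ell}\}$ for some $c>0$, and $t_j=t(w_j)$. Thus $\chi_\nu'(u)=2ut(u)$ is continuous and piecewise smooth, with $\chi_\nu''(u)\le2(2\ell+1)t(u)$. Hölder's inequality gives $\sum_jt_j\le n^{1/(\ell+1)}k\le3k$. So the right side of (5) is at most $3(2\ell+1)s^2\|h\|_\infty^2+o(s^2)$.

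Suppose $\nu=0$. Then $t_j=1$ whenever $w_j\ne0$, which forces $k\ge n-1$. The right side of (5) equals $s^2\|h\|^2/k\le2s^2\|h\|_\infty^2$.

By Schwarz's criterion, $s\mapsto\frac32(2\ell+1)s^2\|h\|_\infty^2-g_k(w+sh)$ is convex. This extends to all lines by continuity. Sum over $k$ and apply Lemma 3. ■

Set

$$\lambda=\|x^*\|_1,\qquad \kappa=\lambda\big/\min_{j:\,x_j^*\ne0}|x_j^*| .$$

Call a pair $(K,\eta)$ *admissible* if it equals $(\kappa,0)$, or if $K\ge S$ and $\eta=S/K$.

**Lemma 5:** Let $x^*\neq0$ be $S$-sparse, $\varphi(x)\le\varphi(x^*)$, and $h=x-x^*$. Then $h\in\mathcal C_S$. For every $v\in\partial\varphi(x)$ and every admissible pair,

$$\varphi(x^*)-\varphi(x)+v^Th\le100K\|h\|^2+2\eta\lambda^2. \tag{6}$$

*Proof:* Let $T$ be the support of $x^*$ and $s=|T|$. Note that $s\le K$.

*Step 1: An upper bound for $\psi$.* Take $k_0\in\mathcal K\cap[2s,4s)$. Let $\omega^*=\sum_kt^{(k)}/k$, with $t^{(k)}\in\Omega_k$, be optimal in (3) at $x^*$. We may assume that every $t^{(k)}$ vanishes off $T$ and that $t^{(k_0)}=1$ on $T$. Then $\omega_j^*\ge1/k_0$ on $T$. Put $w_j^*=x_j^*/\omega_j^*$ on $T$ and $w_j^*=0$ elsewhere.

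Given $y\ne0$, change $t^{(k_0)}_j$ to $\min\{1,s|y_j|/\|y\|_1\}$ for $j\notin T$. The new entries sum to at most $s$, so the vector remains in $\Omega_{k_0}$. Using these weights in (3), we obtain

$$\psi(x^*+y)-\psi(x^*)-y^Tw^*\le\frac{k_0}2\Big(\|y\|^2+\frac{\|y\|_1^2}s\Big)\le2s\|y\|^2+2\|y\|_1^2. \tag{7}$$

Hence $w^*=\nabla\psi(x^*)$. Since $\sqrt{2\psi}$ is a norm bounded by $\|\cdot\|_1$, we have $\|w^*\|_\infty\le\lambda$.

*Step 2: The cone condition.* Let $d\ge\|h_{T^c}\|_1-\|h_T\|_1$ be the directional derivative of $\|\cdot\|_1$ at $x^*$ along $h$. By convexity,

$$0\ge\varphi(x)-\varphi(x^*)\ge\lambda d+h^Tw^*\ge\lambda(\|h_{T^c}\|_1-2\|h_T\|_1). \tag{8}$$

Therefore $\|h\|_1\le3\|h_T\|_1\le3\sqrt s\|h\|$.

*Step 3: The error bound.* Write $\|x^*+2h\|_1=\lambda+2d+\zeta$. Then $|2d+\zeta|\le2\|h\|_1$ and

$$0\le\zeta\le2\sum_{j\in T}(2|h_j|-|x_j^*|)_+ .$$

Since $v^Th\le\varphi(x^*+2h)-\varphi(x)$, the left side of (6) is at most $\varphi(x^*)+\varphi(x^*+2h)-2\varphi(x)$. By (7) and the middle inequality of (8), this is at most

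$$\lambda\zeta+8s\|h\|^2+10\|h\|_1^2\le\lambda\zeta+98K\|h\|^2 .$$

The inequality $2u-c\le u^2/c$ gives $\lambda\zeta\le2\kappa\|h\|^2$, which settles the pair $(\kappa,0)$. For the other pairs, use $\lambda\zeta\le4\lambda\sqrt S\|h\|\le2K\|h\|^2+2\lambda^2S/K$. ■

**Lemma 6:** Under Assumptions 1 and 2, $x^*$ is the unique solution of both (1) and (4).

*Proof:* Let $x^*+h$ solve either problem. For (4), Lemma 5 gives $h\in\mathcal C_S$. For (1), we have $\|h_{T^c}\|_1\le\|h_T\|_1$, which gives the same. Since $Ah=0$, (2) forces $h=0$. ■

**Remark 1:** The familiar alternatives to $\psi$ each lack one of these properties. The squared Euclidean norm has modulus only $1/n$ in the $L_1$-norm. The squared $L_q$-norm with $q=1+1/\ln n$ has a good modulus, but it grows like $|y_j|^q$ off the support and so violates (7). The cap $t_j\le1$ in $\Omega_k$ prevents large entries from using up the weight available to small ones.

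## IV. Distributed Inertial Proximal Neurodynamic Approach Under Arbitrary Directed Graphs

The state of an agent is a pair $(v,\beta)\in\mathbb R^{n+1}$, identified with the affine function $z(y)=\beta-v^Ty$. We call $z$ *valid* if it vanishes at every solution of $Ay=b$. A valid state is thus one synthetic measurement of $x^*$.

Given a finite set $Z$ of input states, agent $i$ takes the proximal step

$$x=\arg\min_y\Big\{\varphi(y)+\max_{z\in Z\cup\{0\}}z(y)+\frac12\|A_iy-b_i\|^2\Big\}. \tag{9}$$

By optimality, some convex combination $\bar z$ of the functions attaining the maximum at $x$ satisfies $0\in\partial\varphi(x)+\nabla\bar z+A_i^T(A_ix-b_i)$. Let $\mathcal T_i(Z)$ be the set of all states

$$u(y)=\bar z(y)+(A_ix-b_i)^T(A_iy-b_i) \tag{10}$$

obtained in this way. We assume that (9) is solved exactly.

For agent $i$, the proposed approach is

$$\begin{cases}\ddot z_i(t)+\gamma_i\dot z_i(t)+\theta_i\big(z_i(t)-u_i(t)\big)=0\\ u_i(t)\in\mathcal T_i\big(\{z_j(t-d_{ij}):j\in\mathcal N_i\}\big),\end{cases} \tag{11}$$

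with $z_i(t)=\dot z_i(t)=0$ for $t\le0$. Its output $x_i(t)$ is the minimizer in (9). The constants $d_{ij}\ge0$ are link delays, with $d_{ii}=0$. Each agent chooses $\gamma_i,\theta_i>0$ subject only to

$$\gamma_i^2\ge4\theta_i. \tag{12}$$

The *hop time* is $\tau=\max_{i,\,j\in\mathcal N_i}(d_{ij}+\gamma_j/\theta_j)$.

Set $u_j(t)=0$ and $x_j(t)=0$ for $t<0$. By (12), the impulse response from $u_j$ to $z_j$ is the density of a sum $L_j$ of two independent exponential variables, with $\mathbb EL_j=\gamma_j/\theta_j$. Thus

$$z_j(t)=\mathbb E\,u_j(t-L_j). \tag{13}$$

**Theorem 1:** Under Assumption 1 and (12), system (11) has a solution on $[0,\infty)$. Along every solution, all $z_i(t)$ and $u_i(t)$ are valid.

*Proof:* By strong convexity, the minimizer in (9) is continuous in the inputs and grows at most linearly. Hence $\mathcal T_i$ has a closed graph, nonempty compact convex values, and linear growth. Differential inclusions with these properties have global solutions [23, Chapter 2]. Positive delays are handled by solving on successive intervals of length equal to the least positive delay.

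Fix $y$ with $Ay=b$ and $t_*<\infty$, and let $R=\max_i\sup_{t\le t_*}|z_i(t)(y)|$. By (10), $|u_i(t)(y)|\le R$ for $t\le t_*$. Then (13) gives $R\le R\max_j\Pr(L_j\le t_*)$, so $R=0$. ■

For a state $z$, let $X(z)$ be the minimizer of $\varphi+z$, and define the gap

$$\Delta(z)=\varphi(x^*)-\min_y\{\varphi(y)+z(y)\}.$$

Lemma 4 yields, for all $y$,

$$\varphi(y)+z(y)\ge\varphi(x^*)-\Delta(z)+\frac1{2\Lambda}\|y-X(z)\|_1^2. \tag{14}$$

**Lemma 7:** Let Assumption 1 hold, let the inputs $Z$ be valid, and let $x,u$ be given by (9) and (10).

1) $x=X(u)$ and $\frac1{2\Lambda}\|x-x^*\|_1^2\le\Delta(u)\le\lambda^2$.
2) If an input $z\in Z$ is the mean of a bounded random state $u'$, then
$$\Delta(u)+\|A_ix-b_i\|^2+\frac1{2\Lambda}\mathbb E\|x-X(u')\|_1^2\le\mathbb E\Delta(u'). \tag{15}$$
3) If (2) holds and $(K,\eta)$ is admissible, then
$$\max_{j\in\mathcal B_i}\|A_jx-b_j\|^2\ge\frac\sigma{100K}\big(\Delta(u)-2\eta\lambda^2\big). \tag{16}$$

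*Proof:* The optimality condition says that $v=-\nabla u\in\partial\varphi(x)$. Thus $x=X(u)$ and

$$\varphi(x^*)-\Delta(u)=\varphi(x)+\max_{z\in Z\cup\{0\}}z(x)+\|A_ix-b_i\|^2\ge\varphi(x)\ge0. \tag{17}$$

The state $u$ is valid, so (14) at $y=x^*$ and (17) prove 1).

For 2), bound the maximum in (17) below by $z(x)=\mathbb Eu'(x)$, and apply (14) to $u'$.

For 3), statement 1) and (17) give $\varphi(x)\le\varphi(x^*)$. Validity gives $\Delta(u)=\varphi(x^*)-\varphi(x)+v^T(x-x^*)$. Now combine Lemma 5 with (2). ■

**Remark 2:** Averaging the neighbors' states would give only a weighted mean of the inequalities (15), and the weight of a distant agent can be exponentially small. The maximum in (9) gives (15) for every neighbor separately. The proof below can therefore follow whichever path is most useful.

**Theorem 2:** Let Assumptions 1 and 2 and condition (12) hold. For every solution of (11), every admissible pair $(K,\eta)$, every agent $i$, and all $t\ge0$,

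$$\|x_i(t)-x^*\|_1^2\le4\Lambda\|x^*\|_1^2\big(e^{-\alpha t}+\eta\big),\qquad \alpha=\frac{\sigma}{2400\,K\Lambda r^2\tau}. \tag{18}$$

In particular, the pair $(\kappa,0)$ gives exponential convergence to the solution of (1), with time constant $O(\tau r^2\kappa\log^2n/\sigma)$.

*Proof:* Put

$$E_i(t)=\Delta(u_i(t))-2\eta\lambda^2,\qquad \varepsilon=\frac\sigma{300K\Lambda r}\le1 .$$

Then $E_i(t)\le\lambda^2$ for all real $t$, and $\alpha\tau=\varepsilon/(8r)$.

Fix $i$ and $t\ge2r\tau$, and write $x=x_i(t)$. Let $j\in\mathcal B_i$ attain the maximum in (16). Choose $i=i_0,\dots,i_r=j$ with $i_{l+1}\in\mathcal N_{i_l}$, and append $i_{r+1}=j$. Define random times by

$$t_0=t,\qquad t_{l+1}=t_l-d_{i_li_{l+1}}-L^{(l)},$$

where the $L^{(l)}$ are independent and distributed as $L_{i_{l+1}}$.

By (13), inequality (15) applies at $(i_l,t_l)$, conditionally on $t_l$, whenever $t_l\ge0$. If $t_l<0$, it holds without its residual term, because both states are zero. Sum these inequalities over $l=0,\dots,r$, keeping the first $r$ distance terms and the last residual. With $x'=x_j(t_r)$, the Cauchy–Schwarz inequality gives

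$$E_i(t)+\mathbb E\Big[\mathbf 1_{\{t_r\ge0\}}\Big(\|A_jx'-b_j\|^2+\frac{\|x-x'\|_1^2}{2\Lambda r}\Big)\Big]\le\mathbb EE_j(t_{r+1}). \tag{19}$$

By Assumption 1,

$$\|A_jx-b_j\|^2\le\big(\|A_jx'-b_j\|+\|x-x'\|_1\big)^2\le3\Lambda r\Big(\|A_jx'-b_j\|^2+\frac{\|x-x'\|_1^2}{2\Lambda r}\Big).$$

Also $\mathbb E(t-t_r)\le r\tau$, so Markov's inequality gives $\Pr(t_r\ge0)\ge1/2$. Combining these facts with (16) and (19), we obtain

$$(1+\varepsilon/2)E_i(t)\le\mathbb EE_j(t_{r+1}). \tag{20}$$

Each increment $t_l-t_{l+1}$ is a constant plus two independent exponential variables, with total mean at most $\tau$. Hence

$$\mathbb Ee^{\alpha(t-t_{r+1})}\le(1-\alpha\tau)^{-(r+1)}\le(1-\varepsilon/4)^{-1}.$$

For $t_*<\infty$, let $H=\max_i\sup_{t\le t_*}e^{\alpha t}E_i(t)_+$, which is finite. Times $t<2r\tau$ contribute at most $e^{\varepsilon/4}\lambda^2\le2\lambda^2$. By (20), the remaining times contribute at most $H/[(1+\varepsilon/2)(1-\varepsilon/4)]$. This denominator exceeds one, so $H\le2\lambda^2$. Since $t_*$ is arbitrary, statement 1) of Lemma 7 gives (18). ■

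The discrete-time version, with neighbor sets $\mathcal N_i(k)\ni i$ that may change in every round, is

$$z_i^0=0,\qquad z_i^k\in\mathcal T_i\big(\{z_j^{k-1}:j\in\mathcal N_i(k)\}\big),\qquad x_i^k=X(z_i^k). \tag{21}$$

For $k>r$, let $\mathcal B_i(k)$ be the set of endpoints of sequences $i=i_0,\dots,i_r$ with $i_{l+1}\in\mathcal N_{i_l}(k-l)$.

**Theorem 3:** Let Assumption 1 hold, and let (2) hold for every set $\mathcal B_i(k)$. Then (21) satisfies (18) with $t=k$ and $\tau=1$.

*Proof:* Validity follows by induction. For $k>r$, repeat the derivation of (20) with the deterministic times $t_l=k-l$. The last residual is now always present, so $(1+\varepsilon)E_i^k\le\max_jE_j^{k-r-1}$. Therefore

$$E_i^k\le(1+\varepsilon)^{-\lfloor k/(r+1)\rfloor}\lambda^2\le2\lambda^2e^{-\varepsilon k/(4r)},$$

and Lemma 7 finishes the proof. ■

**Corollary 1:** Fix any strongly connected digraph. Let agent $i$ have $m_i\ge1$ rows with random entries $\pm m_i^{-1/2}$, and suppose that

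$$m\ge M_0:=\big\lceil C_0\big(S\ln(en/S)+\ln(2p/\delta)\big)\big\rceil .$$

Let $r$ be any radius at which every in-ball holds at least $M_0$ rows; $r=M_0$ always qualifies. With probability at least $1-\delta$, bound (18) holds with $\sigma=1/20$ for all nonzero $S$-sparse signals measured exactly.

*Proof:* Stack the sign rows held in $\mathcal B_i$ and normalize them to a matrix $\Phi$ as in Lemma 1. Then $\|\Phi h\|^2$ is a weighted mean of the numbers $\|A_jh\|^2$, $j\in\mathcal B_i$. Lemma 1 and a union bound over $i$ give Assumption 2. ■

**Remark 3:** If the nonzero entries of $x^*$ have comparable size, then $\kappa=O(S)$. For any other sparse signal, take $K=8\Lambda S/\epsilon^2$ in (18). Under Corollary 1 with fixed $\delta$, relative error $\epsilon\in(0,1)$ is then reached in a number of hop times polynomial in $S$, $\log n$, $\log p$, and $1/\epsilon$. The dynamics are the same for all choices of $K$.

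## V. Linear Coupling Under Weight-Balanced Directed Graphs

The preceding approach needs exact data and a prescribed initial state, and its exponential rate involves $\kappa$. On weight-balanced graphs, the setting of [7], all three restrictions can be removed if $S$ is known.

Let $W$ be an irreducible doubly stochastic matrix whose nonzero entries are at least $w_0$. Agent $i$ has one random sign row $a_i$ and observes $b_i=a_i^Tx^*+\xi_i$. Assume $3S\le n$. Let $\mathcal S(y)$ be the soft threshold of $y$ at the level of its own $2S$th largest magnitude. Consider

$$\begin{cases}x_i^{k+1}=(1-\theta)\sum_jW_{ij}x_j^k+\theta\,\mathcal S(y_i^k)\\ y_i^{k+1}=(1-\theta)\sum_jW_{ij}y_j^k+\theta\big(x_i^k+a_i(b_i-a_i^Tx_i^k)\big).\end{cases} \tag{22}$$

**Theorem 4:** There is an absolute constant $C_1$ such that the following holds. Put

$$M=S\ln(en/S)+\ln(2p/\delta),\qquad N=\lceil C_1M\ln(2M)\rceil .$$

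Suppose that $p\ge N$, and fix $0<\theta\le w_0/N^2$. With probability at least $1-\delta$, for all $S$-sparse $x^*$, all noise vectors $\xi$, all initial states, and all $i,k$,

$$\|\mathcal S(y_i^k)-x^*\|\le12nR_0e^{-\theta k/2}+8\|\xi\|_\infty,$$

where $R_0=\max_i\max\{\|x_i^0-x^*\|,\|y_i^0-x^*\|\}$.

*Proof:* We may assume $N\ge2$. Put $\rho=\sqrt{1-\theta}$ and $\vartheta=1-\rho\in[\theta/2,\theta]$. Let $\tilde x_i=x_i-x^*$, $\tilde y_i=y_i-x^*$, and $h_i=\mathcal S(y_i)-x^*$.

*Step 1: The error recursion.* The vector $h_i$ is $3S$-sparse. If $\nu$ is the threshold used for $y_i$, at least $S$ entries of $\tilde y_i$ off the support of $x^*$ have magnitude at least $\nu$. Hence

$$\|h_i\|\le\|\tilde y_i\|_{(3S)}+\sqrt S\,\nu\le2\|\tilde y_i\|_{(3S)}. \tag{23}$$

Let $\Xi=\mathrm{bldiag}\{\Xi_j\}$ and $Q(u)=\sum_{s=0}^uW^s\Xi W^{u-s}$, where $W$ acts blockwise. Unrolling (22) gives, for $k\ge1$,

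$$\tilde y^k=\rho^{2k}W^k\tilde y^0+\theta\rho^{2k-2}Q(k-1)\tilde x^0+\theta^2\sum_{u=0}^{k-2}\rho^{2u}Q(u)h^{k-2-u}+\theta\sum_{u=0}^{k-1}\rho^{2u}W^u\,\mathrm{col}(a_j\xi_j). \tag{24}$$

*Step 2: A local bound on return visits.* Let $G=(I-\rho W)^{-1}$, and let $\phi$ be its $j$th column. Double stochasticity gives

$$G_{jj}=\phi_j=\phi^T(I-\rho W)\phi=\vartheta\|\phi\|^2+D,\qquad D=\frac\rho2\sum_{i,l}W_{il}(\phi_i-\phi_l)^2 .$$

In the underlying undirected graph, choose a connected set of $N$ agents containing $j$. One of them has $|\phi_l|\le\|\phi\|/\sqrt N$, and it is joined to $j$ by fewer than $N$ edges. Thus $\phi_j\le\|\phi\|/\sqrt N+\sqrt{3ND/w_0}$. The Cauchy–Schwarz inequality now yields

$$G_{jj}\le\frac1{\vartheta N}+\frac{3N}{w_0}\le\frac4{\vartheta N}. \tag{25}$$

Run a Markov chain with transition matrix $W$ from $i$, and let $V_u(j)$ count its visits to $j$ at times $0,\dots,u$. Let $U$ be independent, with $\Pr(U=u)=\vartheta\rho^u$. Then $\sum_j\mathbb EV_U(j)=1/\vartheta$. Conditional on being positive, $V_U(j)$ is geometric with mean $G_{jj}$. Therefore, for $s=\lceil4\ln N/(\vartheta N)\rceil$,

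$$\vartheta\,\mathbb E\max_jV_U(j)\le\vartheta s+\vartheta\sum_j(1-1/G_{jj})^s\,\mathbb EV_U(j)\le\frac{4\ln N+2}N. \tag{26}$$

*Step 3: Concentration.* The $(i,l)$ block of $Q(u)$ is $\sum_jq^{l,u}_j\Xi_j$, where $q_j^{l,u}$ is the expectation of $V_u(j)$ restricted to the event that the chain is at $l$ at time $u$. In particular,

$$\sum_l\|q^{l,u}\|_1=u+1,\qquad \sum_l\|q^{l,u}\|_\infty\le\mathbb E\max_jV_u(j).$$

Define $Y_i=\theta^2\sum_{u\ge0}\rho^{u-2}\sum_l\|Q_{il}(u)\|_{(3S)}$. Since $\theta^2\rho^{-2}\le8\vartheta^2$, Minkowski's inequality, Lemma 2, and (26) give

$$(\mathbb EY_i^M)^{1/M}\le\frac8{200}+8CM\,\frac{4\ln N+2}N\le\frac2{25}$$

when $C_1$ is large enough.

Next let $q_j=\theta\sum_u\rho^{2u}(W^u)_{ij}$. These weights sum to one and satisfy $q_j\le\theta G_{jj}\le8/N$. So $Y_i'=\|\sum_jq_j\Xi_j\|_{(3S)}$ obeys the same moment bound. By Markov's inequality, all $Y_i$ and $Y_i'$ are at most $1/4$ with probability at least $1-2pe^{-M}\ge1-\delta$.

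*Step 4: Contraction.* Work on this event. Since $\|\Xi_j\|\le n$, the first two terms of (24) contribute at most $3nR_0\rho^k$ at each agent. By the Cauchy–Schwarz inequality, the last term has $(3S)$-norm at most $\sqrt{1+Y_i'}\,\|\xi\|_\infty\le2\|\xi\|_\infty$.

We claim that

$$\|\tilde y_i^k\|_{(3S)}\le6nR_0\rho^k+4\|\xi\|_\infty .$$

This is clear for $k=0$. If it holds at all earlier times, then (23) and $Y_i\le1/4$ bound the third term of (24) by $3nR_0\rho^k+2\|\xi\|_\infty$. The claim follows by induction, and (23) completes the proof. ■

## VI. Comparison Example

We report no simulations. Instead, we give a provable comparison on an unbalanced graph. Let $\mathcal G_p$ have the arcs $l+1\to l$ for $1\le l<p$ and $1\to l$ for $2\le l\le p$. It is strongly connected, with in-degree at most two.

Consider iterations of the form

$$u_i^0=0,\qquad u_i^{k+1}=\Psi_i^k\Big(\sum_{j\in\mathcal N_i}w_{ij}u_j^k\Big). \tag{27}$$

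The weights are row stochastic and at least $w_0>0$ on every arc. Each map $\Psi_i^k$ is nonexpansive and depends on the data only through $(A_i,b_i)$. This class contains projected consensus [24], whose restriction to affine sets underlies the solver in [25].

**Theorem 5:** Let $p>S$ and $n>S(S+1)$, and give each agent of $\mathcal G_p$ one arbitrary sign row. There are two distinct $S$-sparse signals in $\{0,1\}^n$, both with $\kappa=S$, such that:

1) no algorithm lets agent 1 distinguish them in fewer than $S$ communication rounds;
2) for any iteration (27) whose states are bounded in norm by $R$, the two states of agent 1 at round $k$ differ by at most $2Rk(1-w_0)^{S-1}$.

*Proof:* On binary vectors with exactly $S$ ones, each measurement takes at most $S+1$ values. Since $\binom nS\ge(n/S)^S>(S+1)^S$, two such vectors give identical measurements at agents $1,\dots,S$. Every other agent is at least $S$ hops upstream of agent 1. This proves 1).

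Let $\delta_l^k$ be the distance between the two states of agent $l$. Then $\delta_l^{k+1}\le\sum_jw_{lj}\delta_j^k$ for $l\le S$, and $\delta_l^k\le2R$ always. So $\delta_1^k$ is at most $2R$ times the probability that the Markov chain $(w_{lj})$, started at 1, reaches $S+1$ within $k$ steps. The chain makes at most $k$ excursions from 1. To reach $S+1$, an excursion must avoid the jump back to 1 at least $S-1$ times. This proves 2). ■

With equal weights, $w_0=1/3$. Thus (27), with states and readout gain of polynomial size, needs exponentially many rounds in $S$ to separate these signals. For random rows and $p\ge M_0$, Theorem 3 and Corollary 1 show that (21) separates them in a number of rounds polynomial in $S$, $\log n$, and $\log(p/\delta)$. Statement 1) shows that at least linear dependence on $S$ is necessary.

## VII. Conclusion

Under a local restricted eigenvalue condition, exactly measured sparse signals can be recovered on arbitrary digraphs at an exponential rate that depends on the graph only through a local radius. The proposed dynamics transmit one equation per agent and use no global parameter. On weight-balanced graphs with random sign measurements and known sparsity, linear coupling also avoids the spectral gap and tolerates noise.

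The polynomial exponents are not claimed to be optimal, and inertia is permitted here but not shown to accelerate convergence. It remains open whether parameter-free dynamics on unbalanced graphs can remove the factor $\kappa$ or match the noise stability of Theorem 4.
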